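# Recovering Karcher means of diffusion tensors from Rician data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diffusion tensor images are often smoothed by Karcher means, and there is no agreement on which metric should define them. We ask how accurately any procedure can recover the Karcher mean of the *noise-free* tensors in a heterogeneous neighborhood of $n$ voxels, given raw measurements with Rician noise of known level $\sigma$. We treat every real-analytic Riemannian metric with scale-equivariant means, for tensors in a compact set on which the squared distance is strongly convex. When $\sigma^2\log n$ is small, every such geometry allows the rate $n^{-1/2}$. At any fixed noise level, the minimax risk depends on the algebraic form of the metric and on the arithmetic of the $b$-values. If the $b$-values are commensurable, the risk is $\exp\{-\Theta(\log n/\log\log n)\}$ for every geometry. If no single measurement is needed to identify the tensor, then for almost all $b$-values there is a dichotomy. The risk is $n^{-1/2+o(1)}$ when the squared distance is a polynomial, and $\exp\{-\Theta(\log n/\log\log\log n)\}$ otherwise. For the log-Euclidean and affine-invariant means of tensors with eigenvalues in a given interval, we find the exact constant in the last exponent. For these designs, among homogeneous geometries that never swell more than the arithmetic mean, only the Euclidean ones allow a polynomial rate.

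**AMS subject classifications:** Primary 62R30, 62C20; secondary 62P10.

**Keywords and phrases:** Diffusion MRI, Karcher mean, Rician noise, minimax rate, swelling effect, Diophantine approximation.

## 1. Introduction

Diffusion tensor imaging (DTI) describes water diffusion at each voxel by a $3\times3$ positive definite matrix, estimated from noisy diffusion weighted imaging (DWI) data. Noise is commonly reduced by replacing each estimated tensor with a weighted Karcher mean of its neighbors (Karcher, 1977), which requires a metric. The Euclidean mean inflates determinants, and this *swelling effect* motivated the affine-invariant and log-Euclidean metrics (Pennec et al., 2006; Arsigny et al., 2006). Many other metrics followed (Dryden et al., 2009; Thanwerdas and Pennec, 2023). However, Pasternak et al. (2010) gave simulation evidence that the Euclidean metric is better suited to scanner noise.

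Carmichael et al. (2013) traced this conflict to two sources of variation, sensor noise and heterogeneity of the underlying tensors. Their small noise expansions treat separately the cases in which one source dominates. They tend to favor the Euclidean smoother in the first case and, for multiplicative heterogeneity, the geometric smoothers in the second. In their simulations the Euclidean smoother prevails once the noise is large, and they call for methods that work across scenarios. This raises a basic question. Is the sensitivity of a geometry to noise a defect of the particular smoother, or does it limit every possible procedure?

The statistical theory of Karcher means mostly concerns the mean of the observed objects (e.g., Yuan et al., 2012; Schötz, 2026). That mean can differ from the noise-free target, as is well documented in quotient spaces (Devilliers et al., 2017; Miolane et al., 2017). Recovering the noise-free mean amounts to estimating a nonlinear functional of a mixing distribution. For linear functionals, the connection between minimax risk and polynomial approximation is due to Lepski et al. (1999) and Cai and Low (2011), and Polyanskiy and Wu (2021) give a general duality theory. The closest rate result we know is that of Ali (2026), who finds the exact exponent, of order $\log n/\log\log n$, for one ratio functional of a bivariate Poisson mixture.

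In this paper we answer the question in the exact Rician model, for all analytic scale-equivariant geometries under a local convexity condition. The governing quantity is $\sigma^2\log n$. When it is small, the noise bias can be removed in every geometry. When it is large, the obstruction is intrinsic. Outside a null set of $b$-values, a polynomial rate at fixed noise is possible exactly when two conditions hold: the squared distance is a polynomial, and the integer combinations of the $b$-matrices are dense. The Euclidean metric meets the first condition, while the log-Euclidean, affine-invariant and Bures–Wasserstein metrics do not. Two full shells with $b$-values in the ratio $\sqrt2$ meet the second, while one shell, or two in the ratio $2$, do not.

Our lower bounds use the moment matching method cited above, and our estimators build on Stefanski (1989) and Wu and Yang (2020). Two further arguments produce the classification. First, scale equivariance forces a squared distance either to be a polynomial or to resist approximation at any faster than geometric rate. Second, products of squared signals sample the Laplace transform of the tensor distribution on a set that becomes dense far from the origin when the design is irrational. We transport this information back to the origin by a localized form of Beurling's sampling argument (Beurling, 1989).

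Section 2 describes the measurements and Section 3 the geometries. Section 4 states the main results, Section 5 constructs the smoothers, and Section 6 is a discussion. The proofs are in the Appendix.

## 2. DWI measurements and designs

Let $\mathrm{Sym}$ be the space of symmetric $3\times3$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|$. Let $\mathcal P_3$ be its positive definite cone. A *design* is a list of $b$-matrices $B_j=b_jq_jq_j^T$, $j=1,\dots,m$, with $b_j>0$ and unit gradient directions $q_j$. We assume that the $B_j$ span $\mathrm{Sym}$.

The baseline intensity is known and normalized to one. A voxel with tensor $D$ yields the data

$$
\hat S_j=\big|S_j(D)u_j+\sigma\varepsilon_j\big|,\qquad S_j(D)=e^{-\langle B_j,D\rangle},\qquad j=1,\dots,m. \tag{1}
$$

The $\varepsilon_j$ are $N(0,I_2)$, independent across measurements and voxels. The unit phase vectors $u_j$ do not affect the law of the data, so we take $u_j=(1,0)$. The noise level $\sigma\in(0,\sigma_0]$ is known, where $\sigma_0$ is arbitrary but fixed.

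**Definition 2.1.** The design is *resonant* if some nonzero $\Theta\in\mathrm{Sym}$ satisfies $\langle B_j,\Theta\rangle\in\mathbb Z$ for all $j$. It is *Diophantine* if for each bounded subset of $\mathrm{Sym}$ there are $C,\gamma>0$ with the following property: for every integer $H\ge1$, each point of the subset lies within $CH^{-\gamma}$ of some $\sum_jk_jB_j$ with integers $|k_j|\le H$.

By Kronecker's theorem, resonance means that the integer combinations of the $B_j$ are not dense. The Diophantine condition says that they become dense at a polynomial speed.

**Proposition 2.1.**

(a) *The design is resonant if all ratios $b_i/b_j$ are rational, or if some $B_j$ is outside the span of the others.*

(b) *It is Diophantine if it contains six linearly independent matrices together with their multiples by $\sqrt2$.*

(c) *If each $q_jq_j^T$ lies in the span of the others, it is Diophantine for almost every $(b_1,\dots,b_m)$.*

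Thus, for any spanning set of directions, the two classes cover almost all $b$-values. The designs used by Carmichael et al. (2013) have a single $b$-value and are resonant.

## 3. Karcher means in tensor space

Let $g$ be a real-analytic Riemannian metric on $\mathcal P_3$ with distance $d$, and put $F(X,D)=d^2(X,D)/2$. The noise-free tensors lie in a known compact set $K\subset\mathcal P_3$ with nonempty interior.

**Condition G.**

(i) Each dilation $D\mapsto\tau D$, $\tau>0$, maps constant speed geodesics to constant speed geodesics.

(ii) Any two points of $K$ are joined by a unique minimizing geodesic, which lies in $K$. The function $F$ is analytic near $K\times K$, and its Riemannian Hessian in $X$ is positive definite on $K\times K$.

Part (i) says that weighted means of two nearby tensors are scale-equivariant, that is, independent of the unit of diffusivity. It holds for every *homogeneous* geometry, meaning one with $d(\tau X,\tau Y)=\tau^\kappa d(X,Y)$ for some $\kappa$. Examples are the Euclidean, log-Euclidean, affine-invariant, Bures–Wasserstein, Cholesky and power-Euclidean metrics.

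Part (ii) holds for any analytic metric when $K$ is a small closed geodesic ball. For the Euclidean, log-Euclidean and affine-invariant metrics it also holds on each set

$$
K=\{D:\ t_-I\preceq D\preceq t_+I\},\qquad 0<t_-<t_+, \tag{2}
$$

since these sets are geodesically convex and the curvature is nonpositive.

For a probability measure $G$ on $K$, the Karcher mean $M(G)$ is the unique minimizer over $K$ of $X\mapsto\int F(X,D)\,dG(D)$. We draw $D^{(1)},\dots,D^{(n)}$ independently from $G$, observe (1) at each voxel, and define

$$
R_n=\inf_{\hat M}\ \sup_G\ \mathbb E\,\|\hat M-M(G)\|.
$$

The infimum is over all functions of the raw data. In Carmichael et al. (2013, Section 4.2), Case 1 corresponds to a point mass $G$, and Case 2 to a distribution whose geometric mean is the target tensor.

**Definition 3.1.** The geometry is *polynomial* if $d^2(X,Y)$ agrees on $K\times K$ with a polynomial in the entries of $X$ and $Y$.

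The distances $\|X^\kappa-Y^\kappa\|$ with $\kappa=1,2,\dots$ are polynomial geometries. The other examples above are not. Indeed, on pairs $(sD,tD)$ their squared distances are multiples of $(\log s-\log t)^2$, or of $(s^\kappa-t^\kappa)^2$ with $\kappa$ not a positive integer.

## 4. Comparison of geometries

### 4.1. Minimax rates

Constants, including those implicit in $\asymp$, may depend on $g$, $K$, the design and $\sigma_0$. They never depend on $n$ or $\sigma$. Put

$$
\nu=\sigma^2\log n .
$$

**Theorem 4.1.** *Assume Condition G. There are positive constants $c,C,n_0$ such that the following hold for all $n\ge n_0$ and $0<\sigma\le\sigma_0$.*

(a) *For every design, $R_n\asymp n^{-1/2}$ when $\nu\le c$.*

(b) *If the design is resonant, then*
$$
\log\frac1{R_n}\asymp\frac{\log n}{\log(e+\nu)} .
$$

(c) *If the design is Diophantine and the geometry is not polynomial, then*
$$
\log\frac1{R_n}\asymp\frac{\log n}{\log\log(e^e+\nu)} .
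$$

(d) *If the design is Diophantine and the geometry is polynomial, then*
$$
c\,n^{-1/2}\le R_n\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).
$$

*The lower bound on $R_n$ in (c) holds for every design.*

For the two standard geometric means, the exponent in (c) can be computed exactly.

**Theorem 4.2.** *Let the design be Diophantine, let $K$ be the set (2), and let $g$ be the log-Euclidean or the affine-invariant metric. As $\nu\to\infty$ with $\sigma\le\sigma_0$,*

$$
\log\frac1{R_n}=(1+o(1))\,\frac{\log n}{2\log\log\nu}\ \log\frac{\sqrt{t_+}+\sqrt{t_-}}{\sqrt{t_+}-\sqrt{t_-}} .
$$

The leading term is the same for both metrics and for all Diophantine designs.

### 4.2. Consequences for the choice of metric

The first corollary is immediate from Theorem 4.1.

**Corollary 4.1.** *Assume Condition G, fix $\sigma>0$, and let the design be resonant or Diophantine. Then $R_n=n^{-1/2+o(1)}$ if the design is Diophantine and the geometry is polynomial. In all other cases $R_n=n^{-o(1)}$.*

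The second shows what it costs to reduce swelling.

**Corollary 4.2.** *Assume Condition G, fix $\sigma>0$, and let the design be Diophantine. Suppose that the geometry is homogeneous and that*
$$
\det M(G)\le\det\int D\,dG(D)\qquad\text{for all } G \text{ on } K .
$$
*Then one of the following holds.*

(a) *The metric tensor is constant, $M$ is the arithmetic mean, and $R_n=n^{-1/2+o(1)}$.*

(b) *$R_n=n^{-o(1)}$.*

**Remark 4.1.** Curvature does not decide the rate. The log-Euclidean metric is flat but not polynomial. The metric $4\|D\|^2\|dD\|^2$ is a cone over part of a sphere of radius $2$, and so is curved. The law of cosines gives its distance as $\|X-Y\|\,\|X+Y\|$, so it is polynomial.

**Remark 4.2.** Scale equivariance cannot be dropped. Take the flat metric in which six independent squared signals $S_j^2$ are Cartesian coordinates. Since $\mathbb E\hat S_j^2=S_j^2+2\sigma^2$, its mean is estimable at rate $n^{-1/2}$ in every design.

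**Remark 4.3.** By Lemma 7.1, the Karcher mean of $D^{(1)},\dots,D^{(n)}$ is within $O(n^{-1/2})$ of $M(G)$ in expectation. At fixed $\sigma$, the subpolynomial lower bounds therefore also apply to reproducing the output of the smoother on the noise-free field.

## 5. Noise-corrected smoothers

Number the measurements so that $B_1,\dots,B_6$ is a basis, and write $\lambda_j(D)=S_j(D)^2$. Let
$$
V(X,D)=-\operatorname{grad}_XF(X,D)
$$
be the Riemannian logarithm of $D$ at $X$. Voxel $i$ receives a weight $w_i\ge0$, with $\sum_iw_i=1$. In Section 4 the weights are $1/n$.

Both smoothers use the complex pseudo-data

$$
\tilde\lambda_j=(\hat S_j+\mathrm i\sigma W_{j1})^2-\sigma^2W_{j2}^2, \tag{3}
$$

where the $W_{jl}$ are auxiliary independent standard normal variables. We write $\mathbb E_W$ for expectation over them. Adding imaginary noise to cancel real noise is a device of Stefanski (1989) and Novick and Stefanski (2002).

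*Corrected barycentric equation.* Write $V(X,D)=\Phi(X,\lambda(D))$ with $\lambda=(\lambda_1,\dots,\lambda_6)$. The function $\Phi$ extends holomorphically to a neighborhood of $K\times\mathcal N$, where $\mathcal N$ is a sufficiently small closed neighborhood of $\lambda(K)$ in $\mathbb C^6$. At voxel $i$ compute

$$
\psi_i(X)=\operatorname{Re}\,\mathbb E_W\big[\Phi(X,\tilde\lambda)\,\mathbf 1\{\tilde\lambda\in\mathcal N\}\big].
$$

Let $\hat M$ minimize $\|\sum_iw_i\psi_i(X)\|$ over $K$.

**Proposition 5.1.** *Under Condition G, for any design, any weights and any fixed tensors $D^{(i)}\in K$,*

$$
\mathbb E\,\Big\|\hat M-M\Big(\sum_iw_i\delta_{D^{(i)}}\Big)\Big\|\le C\sigma\Big(\sum_iw_i^2\Big)^{1/2}+Ce^{-c/\sigma^2}.
$$

The bias of order $\sigma^2$ found by Carmichael et al. (2013) is thus replaced by an exponentially small term, whatever the heterogeneity within $K$.

*Moment smoother.* Fix an integer $h\ge1$. For $k\in\mathbb N_0^m$ with $|k|=\sum_jk_j\le h$, let $\bar T_k$ be the weighted average over voxels of
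$$
T_k=\mathbb E_W\prod_{j=1}^m\tilde\lambda_j^{k_j}.
$$
As in the denoised method of moments of Wu and Yang (2020), choose a probability measure $\hat G$ on $K$ minimizing

$$
\max_{|k|\le h}\Big|\bar T_k-\int\prod_j\lambda_j(D)^{k_j}\,d\hat G(D)\Big|,
$$

and report $M(\hat G)$. With the choices of $h$ in Section 7.5, this smoother attains the upper bounds in Theorem 4.1(b)–(d) and Theorem 4.2. Those proofs use only the means and variances of the $\bar T_k$. They therefore apply to fixed tensors and general weights as well, with $n=1/\sum_iw_i^2$.

## 6. Discussion

The trade-off identified by Carmichael et al. (2013) has two regimes. When the signal to noise ratio is large compared with $\sqrt{\log n}$, it comes from smoothing noisy tensors without correction, and the metric can be chosen on other grounds. At fixed noise and large $n$, it is a property of the data. For Diophantine designs the Euclidean mean can then be recovered at nearly the parametric rate, whereas the log-Euclidean and affine-invariant means admit no polynomial rate under any design.

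The lower bounds are asymptotic and concern the worst case over heterogeneous neighborhoods. We have not evaluated the constants, and we make no claim about the size of these effects at clinical neighborhood sizes. Scanner $b$-values have finite precision, and the constants in Theorem 4.1(b) depend on how the design resonates. The null set of designs that are neither resonant nor Diophantine remains unclassified. We have also taken $\sigma$ and the baseline intensity to be known.

## 7. Appendix

### 7.1. Preliminaries

We identify $\mathrm{Sym}$ with $\mathbb R^6$ through the coordinates $2\langle B_j,D\rangle$, $j\le6$. Then $\lambda_j(D)=e^{-\xi_j\cdot D}$ for vectors $\xi_j\in\mathbb R^6$, of which the first six form the standard basis. Let $\mathrm{Pol}_k$ be the polynomials of total degree at most $k$. For a vector-valued $f$, let $\operatorname{dist}_A(f,\mathcal V)$ be the largest uniform distance on $A$ from a coordinate of $f$ to the space $\mathcal V$.

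Fix a closed cube $Q$ in the interior of $K$, with center $D_0$. Put $L=\log n$. Since $\nu\le\sigma_0^2L$, the limit $\nu\to\infty$ implies $L/\log\nu\to\infty$.

We use three classical facts.

- **(F1)** If a set in $\mathbb R^d$ has nonempty interior and $k\ge1$, the sum of the absolute coefficients of $p\in\mathrm{Pol}_k$ is at most $C^k$ times the supremum of $|p|$ on that set. This follows by expanding $p$ in products of Chebyshev polynomials on a cube.
- **(F2)** A function analytic near a compact subset of $\mathbb R^d$ is within $Ce^{-ck}$ of $\mathrm{Pol}_k$, uniformly on that subset (Siciak, 1962).
- **(F3)** An entire function $f$ of exponential type at most $T$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|f'|\le T\sup_{\mathbb R}|f|$ (Bernstein's inequality; Boas, 1954).

**Lemma 7.1.** *Uniformly in $G$ and $X\in K$, we have $\|X-M(G)\|\asymp\|\int V(X,D)\,dG(D)\|$.*

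*Proof.* The vector $v(X)=\int V(X,D)\,dG(D)$ is minus the gradient of the objective. At $M=M(G)$, moving toward any $D\in K$ cannot decrease the objective, so $g(v(M),V(M,D))\le0$. Integrating in $D$ gives $v(M)=0$. The Hessian of the objective lies between $cg$ and $Cg$ on $K$. Integrating it along the geodesic from $M$ to $X$ gives $|v(X)|_g\asymp d(X,M)$. Riemannian and Euclidean lengths are comparable on $K$. $\square$

### 7.2. Proof of Proposition 2.1

(a) If all $b_j$ are integer multiples of $b_0$, take $\Theta=I/b_0$. If $B_j$ is outside the span of the others, take $\Theta$ orthogonal to the others with $\langle B_j,\Theta\rangle=1$.

(b) Since $\sqrt2$ has bounded partial quotients, its first $H$ multiples are $C/H$-dense modulo $1$. Apply this in each of the six coordinates.

(c) For $j>6$ write $q_jq_j^T=\sum_{i\le6}\beta_{ji}q_iq_i^T$. By hypothesis, for each $i$ some $\beta_{ji}$ is nonzero. In the basis $B_1,\dots,B_6$, the matrix $\sum_{j>6}B_j$ has coordinates
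$$
y_i=b_i^{-1}\sum_{j>6}\beta_{ji}b_j .
$$
For almost every $(b_j)_{j>6}$ all these sums are nonzero, and then $(b_1,\dots,b_6)\mapsto y$ is a diffeomorphism onto an orthant. By the Borel–Cantelli lemma, almost every $y$ satisfies $\operatorname{dist}(l\cdot y,\mathbb Z)\ge c|l|_\infty^{-7}$ for all nonzero $l\in\mathbb Z^6$.

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997) bounds the discrepancy of $y,2y,\dots,Hy$ modulo $\mathbb Z^6$, for any integer $T\ge1$, by

$$
\frac CT+C\sum_{0<|l|_\infty\le T}\Big|\frac1H\sum_{k=1}^He^{2\pi\mathrm ik\,l\cdot y}\Big|\le\frac CT+\frac{CT^{13}}H .
$$

Take $T\asymp H^{1/14}$. Every box whose volume exceeds the discrepancy contains one of the points, so they are $CH^{-1/84}$-dense modulo $\mathbb Z^6$. For targets in a bounded set, all the integer coefficients needed are $O(H)$. $\square$

### 7.3. Consequences of scale equivariance

**Lemma 7.2.** *There are a cube $Q'\subset Q$ centered at $D_0$, finitely many real numbers $a_i$, and rational multiples $\tau_i\in(0,1)$ of $\sqrt2$, such that $\tau_iQ'\subset Q$ and*

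$$
F(X,D)=\sum_ia_iF(\tau_iX,\tau_iD),\qquad X,D\in Q'. \tag{4}
$$

*Proof.* Let $g_\tau$ be the pullback of $g$ under dilation by $\tau$. By Condition G(i), it has the same parametrized geodesics as $g$, and hence the same Levi-Civita connection. So $g_\tau$ is a parallel tensor for $g$, and it is determined by its value at $D_0$. For $Q'$ and $\eta$ small, dilation by $\tau\in[1-\eta,1]$ maps $Q'$ into $Q$. It also maps the minimizing geodesics between points of $Q'$ to geodesics short enough to be minimizing. Thus

$$
F(\tau X,\tau D)=\tfrac12\,g_\tau\big(V(X,D),V(X,D)\big).
$$

The span of the values $g_\tau(D_0)$, over $\tau\in\sqrt2\,\mathbb Q\cap(1-\eta,1)$, is finite-dimensional and hence closed. Letting $\tau\to1$ shows that it contains $g(D_0)$. The resulting identity $g=\sum_ia_ig_{\tau_i}$ holds everywhere, since both sides are parallel. This gives (4). $\square$

**Lemma 7.3.** *If the geometry is not polynomial, then for every $k\ge1$,*
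$$
\sup_{X\in Q}\operatorname{dist}_K(V(X,\cdot),\mathrm{Pol}_k)\ge C^{-k}.
$$

*Proof.* Call the left side $\epsilon$; it is bounded by a constant. Since $F=g(V,V)/2$, each $F(X,\cdot)$ with $X\in Q$ is within $C\epsilon$ of $\mathrm{Pol}_{2k}$.

Let $\Pi$ be the $L^2(Q)$ projection onto $\mathrm{Pol}_{2k}$. Expansion in Legendre polynomials shows that its norm on $C(Q)$ is at most $C^k$. Hence $|F-\Pi_DF|\le C^k\epsilon$ on $Q\times Q$. By symmetry of $F$, the same holds for $\Pi_X$. So $p=\Pi_X\Pi_DF$ has degree at most $4k$ and satisfies $|F-p|\le C^k\epsilon$ on $Q\times Q$.

Let $p_j$ be the homogeneous part of $p$ of degree $j$ in $(X,D)$. By (4), the polynomial

$$
p(X,D)-\sum_ia_i\,p(\tau_iX,\tau_iD)=\sum_j\Big(1-\sum_ia_i\tau_i^{\,j}\Big)p_j(X,D)
$$

is bounded by $C^k\epsilon$ on $Q'\times Q'$. By (F1), so is the sum of its absolute coefficients. Since all $\tau_i<1$, the factor multiplying $p_j$ is at least $1/2$ for $j>j_0$, where $j_0$ does not depend on $k$. Therefore $F$ is within $C^k\epsilon$ of $\mathrm{Pol}_{j_0}$ on $Q\times Q$.

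The distance from $F$ to this fixed finite-dimensional space is positive. Otherwise $F$ would be a polynomial on $Q\times Q$, and by analytic continuation on the connected set $K\times K$. $\square$

Now let the design be resonant, with $\Theta$ as in Definition 2.1. Choose an interval $\mathcal I=[-t_0,t_0]$ such that $D_0+t\Theta\in Q'$ and $Q+t\Theta\subset K$ for $t\in\mathcal I$. Let $\mathcal V_k$ be the span of the functions $e^{jt}$ with integers $|j|\le k$.

**Lemma 7.4.** *For every geometry satisfying Condition G and every $k\ge1$,*
$$
\sup_{X\in Q}\operatorname{dist}_{\mathcal I}\big(t\mapsto V(X,X+t\Theta),\ \mathcal V_k\big)\ge C^{-k}.
$$

*Proof.* Call the left side $\epsilon$. For each $X\in Q$, the function $t\mapsto F(X,X+t\Theta)$ is within $C\epsilon$ of some $p_X\in\mathcal V_{2k}$. By (F1) in the variable $e^t$, the absolute coefficients of $p_X$ sum to at most $C^k$.

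Put $f(t)=F(D_0,D_0+t\Theta)$. By (4), $f$ is within $C\epsilon$ on $\mathcal I$ of both

$$
p(t)=p_{D_0}(t)=\sum_{|j|\le2k}\alpha_je^{jt}\qquad\text{and}\qquad\tilde p(t)=\sum_ia_i\,p_{\tau_iD_0}(\tau_it).
$$

Choose a positive integer multiple $\omega$ of $\sqrt2$ such that every $\omega\tau_i$ is an integer. Then $\tilde p$ has period $2\pi\mathrm i\omega$.

Let $r=2\pi(1+\omega)+t_0$. The entire function $p-\tilde p$ is bounded by $C\epsilon$ on $\mathcal I$ and by $C^k$ on $|t|\le2r$. Apply the two-constants theorem (Ransford, 1995) to this disc slit along $\mathcal I$. It gives $|p-\tilde p|\le C^k\epsilon^\vartheta$ on $|t|\le r$, where $\vartheta\in(0,1)$ is a lower bound there for the harmonic measure of $\mathcal I$. Consequently

$$
|p(t+2\pi\mathrm i\omega)-p(t)|\le C^k\epsilon^\vartheta,\qquad t\in[0,2\pi\mathrm i].
$$

Taking Fourier coefficients gives $|\alpha_j|\,|e^{2\pi\mathrm ij\omega}-1|\le C^k\epsilon^\vartheta$. Since $\omega$ is a quadratic irrational, $|e^{2\pi\mathrm ij\omega}-1|\ge c/|j|$ for $j\ne0$. Hence $f$ is within $C^k\epsilon^\vartheta$ of a constant on $\mathcal I$. But $f(0)=0<f(t_0)$, so $C^k\epsilon^\vartheta\ge c$. $\square$

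### 7.4. Lower bounds in Theorem 4.1

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the laws of the data under $G$ and $G'$ have Kullback–Leibler divergence at most $2$, then $R_n\ge c\|M(G)-M(G')\|$. Putting masses $\frac12\pm t$ on two fixed tensors, with $t=0$ and $t=n^{-1/2}/4$, gives

$$
R_n\ge c\,n^{-1/2}. \tag{5}
$$

This proves the lower bounds in (a) and (d). It also proves those in (b) and (c) when $\nu$ is bounded.

The data at a voxel are a randomized function of the Gaussian vector $S(D)+\sigma W$, where $W\sim N(0,I_m)$. It therefore suffices to compare these Gaussian vectors. For $Z\in K$, the likelihood ratio of $D$ to $Z$ is

$$
\ell_Z(D)=\exp\Big(\frac{u\cdot W}{\sigma}-\frac{u\cdot u}{2\sigma^2}\Big),\qquad u=S(D)-S(Z).
$$

This is an entire function of $D\in\mathbb C^6$ with values in $L^2$. A Gaussian integral gives

$$
\|\ell_Z(D)\|_2=\exp\big(|u|^2/(2\sigma^2)\big). \tag{6}
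$$

**Lemma 7.5.** *Let $K_0\subset K$ be compact. Let $\mathcal V$ be a finite-dimensional space of real continuous functions on $K_0$ that contains the constants. Suppose that for each $Z\in K$ there is a finite sum $\sum_jf_j(D)U_j$, with $f_j\in\mathcal V$ and $U_j\in L^2$, within $L^2$ distance $n^{-1/2}$ of $\ell_Z(D)$ for all $D\in K_0$. Then*
$$
R_n\ge c\sup_{X\in Q}\operatorname{dist}_{K_0}(V(X,\cdot),\mathcal V),
$$
*with $c$ independent of $K_0$ and $\mathcal V$.*

*Proof.* Fix $X\in Q$, and suppose that the distance is $\epsilon>0$. By the Hahn–Banach and Riesz theorems, there are probability measures $G_\pm$ on $K_0$ such that $\mu=G_+-G_-$ annihilates $\mathcal V$ and one coordinate of $\int V(X,\cdot)\,d\mu$ equals $2\epsilon$.

Since $Q$ lies in the interior of $K$, there is a constant $s\in(0,1/2]$ so small that

$$
Z=\exp_X\Big(-\frac s{1-s}\int V(X,\cdot)\,dG_+\Big)
$$

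lies in $K$ and within the injectivity radius at $X$. Put $G'_\pm=sG_\pm+(1-s)\delta_Z$. Lemma 7.1 gives $M(G'_+)=X$ and $\|M(G'_-)-X\|\ge c\epsilon$.

Relative to the law under $Z$, the two Gaussian mixtures have densities $1-s+s\int\ell_Z\,dG_\pm$. Their $\chi^2$ divergence is therefore at most

$$
\frac{s^2}{1-s}\Big\|\int\ell_Z\,d\mu\Big\|_2^2\le\frac2n .
$$

The Kullback–Leibler divergence for $n$ voxels is at most $2$, and Le Cam's bound applies. $\square$

*Arbitrary designs.* By (6), there is a constant $A$ such that $\|\ell_Z(D)\|_2\le\exp(\sigma^{-2}e^{Ar})$ for complex $|D|\le r$ and $r\ge1$. Take $r=A^{-1}\log(k\sigma^2)$. When $k\sigma^2$ is large, Cauchy's estimates show that the Taylor polynomial of $\ell_Z$ of degree $k$ has error on $K$ at most

$$
(C/r)^k\exp(\sigma^{-2}e^{Ar})\le\Big(\frac{C}{\log(k\sigma^2)}\Big)^k .
$$

Fix $\eta>0$ and take $k=\lceil(1+\eta)L/(2\log\log\nu)\rceil$. Then $k\sigma^2\ge\nu/(2\log\log\nu)$, so the error is at most $n^{-(1+\eta)/2+o(1)}$ as $\nu\to\infty$. For large $\nu$, Lemma 7.5 gives

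$$
R_n\ge c\sup_{X\in Q}\operatorname{dist}_K(V(X,\cdot),\mathrm{Pol}_k),\qquad k=\Big\lceil\frac{(1+\eta)L}{2\log\log\nu}\Big\rceil . \tag{7}
$$

Together with Lemma 7.3, this proves the lower bound in (c) for every design.

*Resonant designs.* For $X\in Q$, each $S_j(X+t\Theta)$ is a bounded multiple of an integer power of $z=e^t$. So $\ell_Z(X+t\Theta)$ is holomorphic in $z\ne0$. By (6), its norm on the circles $|z|=r^{\pm1}$, $r\ge2$, is at most $\exp(\sigma^{-2}r^A)$ for some constant $A$.

Take $r=(k\sigma^2)^{1/A}$. When $k\sigma^2$ is large, truncating the Laurent series at $|j|\le k$ leaves an error on $\mathcal I$ of at most $(C(k\sigma^2)^{-1/A})^k$. For $k=\lceil AL/\log\nu\rceil$, this is at most $n^{-1+o(1)}$ as $\nu\to\infty$. Apply Lemma 7.5 on the segment $X+\mathcal I\Theta$ with the space $\mathcal V_k$, and then apply Lemma 7.4. We obtain $R_n\ge cC^{-k}$, which is the lower bound in (b). $\square$

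### 7.5. Proposition 5.1 and the upper bounds in Theorem 4.1

By rotation invariance of $(W_{j1},W_{j2})$, the pseudo-data (3) have, given $D$, the same joint law as

$$
(S_j(D)+\sigma\zeta_{j1})^2+\sigma^2\zeta_{j2}^2,\qquad \zeta=\varepsilon+\mathrm iW. \tag{8}
$$

The law of $\zeta$ is invariant under $\zeta\mapsto e^{\mathrm i\phi}\zeta$.

*Proof of Proposition 5.1 and part (a).* Let $\mathcal A=\{\sigma|\zeta|\le r\}$, with $r$ so small that $\tilde\lambda$ is interior to $\mathcal N$ on $\mathcal A$. Then $\mathbb P(\mathcal A^c)\le Ce^{-c/\sigma^2}$. Averaging over $\phi$ and using the mean value property gives

$$
\mathbb E[\Phi(X,\tilde\lambda)\mathbf 1_{\mathcal A}]=V(X,D)\,\mathbb P(\mathcal A).
$$

Hence $\|\mathbb E\psi_i(X)-V(X,D^{(i)})\|\le Ce^{-c/\sigma^2}$. We also have
$$
\|\Phi(X,\tilde\lambda)\mathbf 1\{\tilde\lambda\in\mathcal N\}-V(X,D)\|\le C\sigma|\zeta|,
$$
by the Lipschitz property on $\mathcal A$ and by boundedness off $\mathcal A$. The same bound holds for the $X$-derivatives up to order four, on a neighborhood of $K$. So $\psi_i$ and these derivatives have variance $O(\sigma^2)$.

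In dimension six, the $H^4$ Sobolev norm on this neighborhood controls the supremum on $K$. Therefore

$$
\Delta=\sup_{X\in K}\Big\|\sum_iw_i\big(\psi_i(X)-V(X,D^{(i)})\big)\Big\|
$$

satisfies $\mathbb E\Delta\le C\sigma(\sum_iw_i^2)^{1/2}+Ce^{-c/\sigma^2}$. The definition of $\hat M$ gives $\|\sum_iw_iV(\hat M,D^{(i)})\|\le2\Delta$, and Lemma 7.1 proves the proposition. With Remark 4.3 we get $R_n\le C(n^{-1/2}+n^{-c/\nu})$, which proves (a). $\square$

*Analysis of the moment smoother.* The statistics $T_k$ are real, since $W\mapsto-W$ conjugates (3). By (8) and circular symmetry, $\mathbb E[T_k\mid D]=\prod_j\lambda_j(D)^{k_j}$. For $|k|\le h$,

$$
\mathbb ET_k^2\le\mathbb E(C+2\sigma^2|\zeta|^2)^{2h}\le(C(1+\sigma^2h))^{2h}.
$$

Put $\mu=\hat G-G$, and define

$$
\hat\mu(\xi)=\int e^{-\xi\cdot D}d\mu(D),\qquad\Lambda_h=\Big\{\sum_jk_j\xi_j:\ k\in\mathbb N_0^m,\ |k|\le h\Big\}.
$$

By the choice of $\hat G$, we have $\max_{\Lambda_h}|\hat\mu|\le2\max_k|\bar T_k-\mathbb E\bar T_k|$. There are at most $(h+1)^m$ indices $k$, so

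$$
\mathbb E\max_{\Lambda_h}|\hat\mu|\le\epsilon_h:=n^{-1/2}\big(C(1+\sigma^2h)\big)^h. \tag{9}
$$

Lemma 7.1 with $X=M(G)$ gives

$$
\|M(\hat G)-M(G)\|\le C\Big\|\int V(X,D)\,d\mu(D)\Big\|. \tag{10}
$$

*Part (b).* By (F2) applied to $\Phi$, the function $V(X,\cdot)$ is within $Ce^{-ch}$ of a polynomial of degree $h$ in $\lambda_1,\dots,\lambda_6$, uniformly in $X$. By (F1), its absolute coefficients sum to at most $C^h$. So $R_n\le Ce^{-ch}+C^h\epsilon_h$.

Take $h=\lfloor c_1L/\log(e+\nu)\rfloor$ with $c_1$ small. Then $\sigma^2h\le\nu$ and $C^h\epsilon_h\le n^{-1/4}$, which proves the upper bound in (b). This argument applies to every design, so it also covers (c) when $\nu$ is bounded.

For Diophantine designs we need two more lemmas. In both, $|\cdot|$ applied to a frequency $\xi$ is the maximum norm.

**Lemma 7.6.** *Let the design be Diophantine and put $\rho=h/(36+2m)$. There are $C,\gamma>0$ such that, for large $h$, every point of $[\rho,5\rho]^6$ is within $Ch^{-\gamma}$ of $\Lambda_h$.*

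*Proof.* Let $s=\sum_j\xi_j$ and $H=\lfloor\rho/(1+|s|)\rfloor$. For $\xi\in[\rho,5\rho]^6$, the point $\xi-Hs$ lies in $[0,6\rho]^6$. Write it as $l+u$, with $l\in\mathbb N_0^6$ and $u\in[0,1)^6$. Choose integers $|k_j|\le H$ such that $|u-\sum_jk_j\xi_j|\le CH^{-\gamma}$. Then $l+\sum_j(H+k_j)\xi_j$ is within $CH^{-\gamma}$ of $\xi$. It is a combination of the $\xi_j$ with nonnegative integer coefficients whose sum is at most $36\rho+2m\rho=h$. $\square$

**Lemma 7.7.** *Let $\mu$ be a signed measure on $K$ of total variation at most $2$. Let $\rho\ge1$, let $N\ge\rho$ be an integer, and put $\theta=N/\rho$. Suppose that $|\hat\mu|\le\epsilon$ on a set $\Lambda$ that comes within $1/(12\theta^2)$ of every point of $[\rho,5\rho]^6$. Then, for $f\in\mathrm{Pol}_J$ with $J\le N$,*

$$
\Big|\int f\,d\mu\Big|\le C^N\theta^J(\epsilon+\theta^{-N})\sup_K|f| .
$$

*Proof.* Choose $R$ such that $|\xi\cdot D|\le R|\xi|$ on $K$. Let
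$$
p(\xi)=\sum_{j\le N}\frac1{j!}\int(-\xi\cdot D)^j\,d\mu(D)
$$
be the Taylor polynomial of $\hat\mu$. Since $\sum_{j>N}x^j/j!\le e^x(ex/N)^N$ for $x\ge0$, and $\rho\le N$,

$$
|\hat\mu(\xi)-p(\xi)|\le(C/\theta)^N,\qquad|\xi|\le6\rho. \tag{11}
$$

For all real $\xi$ we also have $|p(\xi)|\le2e^{R\rho}\max(1,|\xi|/\rho)^N$.

Fix $\xi^0\in[2\rho,4\rho]^6$ and define

$$
\varphi(\xi)=p(\xi)\prod_{i=1}^6\Big(\frac{\sin x_i}{x_i}\Big)^N,\qquad x=\frac{\theta(\xi-\xi^0)}{\rho}.
$$

The product has modulus at most $\min\{1,(\rho/(\theta|\xi-\xi^0|))^N\}$. If $|\xi-\xi^0|\ge\rho$, then $\max(\rho,|\xi|)\le5|\xi-\xi^0|$, and so

$$
|\varphi(\xi)|\le2e^{R\rho}(5/\theta)^N\le(C/\theta)^N. \tag{12}
$$

In particular, $\varphi$ is bounded on $\mathbb R^6$. It has exponential type at most $N\theta/\rho=\theta^2$ in each variable. By (F3), each partial derivative is bounded by $\theta^2\|\varphi\|_\infty$.

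If $|\xi-\xi^0|\le\rho$, choose $\xi'\in\Lambda$ within $1/(12\theta^2)$ of $\xi$. Then $|\xi'|\le6\rho$, and (11) gives

$$
|\varphi(\xi)|\le|p(\xi')|+\tfrac12\|\varphi\|_\infty\le\epsilon+(C/\theta)^N+\tfrac12\|\varphi\|_\infty .
$$

Together with (12), this yields $\|\varphi\|_\infty\le2\epsilon+2(C/\theta)^N$. Since $p(\xi^0)=\varphi(\xi^0)$, the same bound holds for $|p|$ throughout $[2\rho,4\rho]^6$.

Now apply (F1) to $\xi\mapsto p(\rho\xi)$ on $[2,4]^6$. For a multi-index $\beta$ of degree $j\le N$, the coefficient of $\xi^\beta$ is $(-\rho)^j\int D^\beta d\mu/\beta!$. Since $\beta!\le N^j$, we obtain
$$
\Big|\int D^\beta d\mu\Big|\le C^N\theta^j(\epsilon+\theta^{-N}).
$$
Applying (F1) to $f$ on $K$ finishes the proof. $\square$

Put $E_J=\sup_{X\in K}\operatorname{dist}_K(V(X,\cdot),\mathrm{Pol}_J)$. Combining (9), (10) and the two lemmas gives

$$
R_n\le CE_J+C^N\theta^J(\epsilon_h+\theta^{-N}),\qquad\theta=\frac{(36+2m)N}{h}, \tag{13}
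$$

provided that $h$ is large, $J\le N$, $\theta\ge1$, and $\theta^2h^{-\gamma}$ is sufficiently small.

*Part (d).* If $F$ is a polynomial, then $V(X,D)=-g_X^{-1}\partial_XF(X,D)$ is a polynomial in $D$ of degree at most some fixed $J$. So $E_J=0$. Choose $\eta>0$ with $2\eta<\gamma(1-\eta)$, and take

$$
h=\lfloor L^{1-\eta}\rfloor,\qquad N=\Big\lceil\frac L{\eta\log L}\Big\rceil .
$$

Then $\theta\asymp L^\eta/\log L$, so (13) applies for large $n$. We have $\theta^{-N}=n^{-1+o(1)}$, $\theta^J\le C^N$, and $\epsilon_h\le n^{-1/2}\exp(CL^{1-\eta}\log L)$. Hence $R_n\le n^{-1/2}C^N$, as required.

*Part (c).* Fix $\eta\in(0,1/4)$, let $\nu\to\infty$, and take

$$
h=\Big\lfloor\frac{\eta L}{2\log\nu}\Big\rfloor,\qquad N=\Big\lfloor\frac L{2\log\log\nu}\Big\rfloor,\qquad J=\lfloor(1-4\eta)N\rfloor .
$$

Then $\theta\asymp\log\nu/\log\log\nu$. Since $\log\nu=O(\log L)$, we have $\theta^2h^{-\gamma}\to0$, so (13) applies. Moreover,

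$$
\epsilon_h\le n^{-1/2+\eta},\quad C^N=n^{o(1)},\quad\theta^N=n^{1/2+o(1)},\quad\theta^J=n^{1/2-2\eta+o(1)}.
$$

For large $\nu$ this gives

$$
R_n\le CE_J+n^{-\eta/2},\qquad J=(1-4\eta+o(1))\frac L{2\log\log\nu}. \tag{14}
$$

By (F2), $E_J\le Ce^{-cJ}$. This completes the proof of Theorem 4.1. $\square$

### 7.6. Proof of Theorem 4.2

Put
$$
\bar t=\frac{t_++t_-}2,\qquad w=\frac{t_+-t_-}2,\qquad r=\frac{\sqrt{t_+}-\sqrt{t_-}}{\sqrt{t_+}+\sqrt{t_-}},
$$
and center $Q$ at $D_0=\bar tI$. For $t=\bar t+w\cos\phi$ we have $t=(w/2r)|1+re^{\mathrm i\phi}|^2$. This gives the Chebyshev expansions

$$
\log t=\log\frac w{2r}-2\sum_{j\ge1}\frac{(-r)^j}j\cos j\phi,\qquad
\frac1t=\frac1{\sqrt{t_-t_+}}\Big(1+2\sum_{j\ge1}(-r)^j\cos j\phi\Big). \tag{15}
$$

*Lower bound.* For both metrics, $V(D_0,tI)=\bar t\log(t/\bar t)\,I$. A polynomial of degree $k$ in $t$ is orthogonal to $\cos(k+1)\phi$. So (15) gives $\operatorname{dist}_K(V(D_0,\cdot),\mathrm{Pol}_k)\ge cr^k/k$.

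*Upper bound.* We show that $E_J\le Cr^J$. For the log-Euclidean metric, $V(X,D)$ is the image of $\log D-\log X$ under a linear map that is bounded uniformly in $X$. The claim follows by truncating (15) and applying the spectral theorem.

For the affine-invariant metric,

$$
V(X,D)=X^{1/2}\log(X^{-1/2}DX^{-1/2})X^{1/2}=\int_0^\infty\Big[\frac X{1+s}-X(D+sX)^{-1}X\Big]ds .
$$

Let $A_s=\bar tI+sX$ and $U_s=A_s^{-1/2}(D-\bar tI)A_s^{-1/2}$. The matrix $U_s$ is symmetric and affine in $D$, and its operator norm is at most $w/(\bar t+st_-)\le w/\bar t$. Also

$$
(D+sX)^{-1}=A_s^{-1}-A_s^{-1/2}U_s(I+U_s)^{-1}A_s^{-1/2}.
$$

By (15), some polynomial of degree $J-1$ approximates $(1+u)^{-1}$ within $Cr^J$ on $|u|\le w/\bar t$. Substituting it for $(I+U_s)^{-1}$ changes the integrand by at most $Cr^J(1+s)^{-2}$. The new integral converges and is a polynomial of degree at most $J$ in $D$. Thus $E_J\le Cr^J$.

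Insert these two bounds into (7) and (14). Since $J=o(L)$, the term $n^{-\eta/2}$ is negligible compared with $r^J$. Letting $\eta\to0$ proves the theorem. $\square$

### 7.7. Proof of Corollary 4.2

By Corollary 4.1, it suffices to show that a polynomial geometry satisfying the hypotheses has a constant metric tensor. The polynomial $F$ is homogeneous of degree $2\kappa$. Write $F=\sum_iF_i$, where $F_i$ has degree $i$ in $D$ and degree $2\kappa-i$ in $X$.

For $X$ in the interior of $K$, the identity

$$
g_X^{-1}(\partial_XF,\partial_XF)=2F
$$

holds for $D\in K$. Both sides are polynomials in $D$, so it holds for all $D$. Let $j$ be the largest index with $\partial_XF_j\not\equiv0$. Since $g_X$ is positive definite, the left side has degree $2j$ in $D$ for some $X$. So $j\le\kappa$. Thus $F_i=0$ for $\kappa<i<2\kappa$, and by symmetry also for $0<i<\kappa$.

It follows that
$$
F(X,D)=f(X)+f(D)-\beta(X,D),
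$$
where $f$ has degree $2\kappa$ and $\beta$ has degree $\kappa$ in each argument. On the diagonal we have $-\partial_X\partial_DF=g\ne0$. Hence $\beta\ne0$ and $\kappa$ is a positive integer. From $F(X,X)=0$ we get $\beta(X,X)=2f(X)$, and so

$$
F(sX,tX)=f(X)(s^\kappa-t^\kappa)^2 .
$$

Take $X$ interior to $K$ and $t\ne1$ close to $1$. The Karcher mean of $X$ and $tX$ is their midpoint, which by the last display is $((1+t^\kappa)/2)^{1/\kappa}X$. If $\kappa\ge2$, its determinant exceeds that of $((1+t)/2)X$, contrary to the hypothesis. So $\kappa=1$ and $F$ is quadratic. The metric tensor is therefore constant on $K$, and by analyticity on $\mathcal P_3$. $\square$
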